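\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{result}{Result}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\title{\bf An Elementary Proof of the Poisson Approximation for Extreme Scores in Round-Robin Tournaments of Equally Strong Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that every two of $n$ players meet once and split one point, and that the match outcomes are independent, with a fixed nondegenerate distribution on $[0,1]$ that is symmetric about $1/2$. A theorem of Malinovsky, stated for countably many outcomes, says that the number of normalized scores above the classical Gumbel threshold with fixed parameter $t$ is within $O((\log\log n)^2/\log n)$ of the Poisson law with mean $e^{-t}$ in total variation. We give a short proof from first principles. It rests on the fact that the withdrawal of one player changes every other score by at most one point. The proof uses no negative association, Stein--Chen bound, covariance asymptotics, or moderate deviation theorem. It does not need countability, and it also shows that the order of the error is exact.
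\end{abstract}

\noindent{\it Keywords: Lindeberg's method, order statistics, Poisson approximation, round-robin tournament, total variation distance}

\noindent{\it MSC2020: 62G32; 05C20; 60C05}

\section{Introduction and Background}

In a round-robin tournament with $n$ players, let $X_{ij}\in[0,1]$ be the share of the point that player $i$ takes from the match with player $j$. The score of player $i$ is
$$
s_i(n)=\sum_{j\ne i}X_{ij}.
$$
When the matches are independent, each score is a sum of independent terms. Any two scores have a match in common, however, and this dependence is the obstacle to finding the distribution of the largest ones.

Earlier work deals with the obstacle through negative dependence. \citet{H1963} proved an orthant inequality for the scores and used it to locate the maximal score when every match is decided by a fair coin; \citet{MM2022} carried this over to more general outcomes. \citet{M2022} found the limit laws of the top scores for equally strong players when draws are allowed, and \citet{MR2023} showed that the scores are negatively associated.

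The theorem treated here is due to \citet[Theorem~1]{M2026}. For equally strong players and countably many outcomes, it approximates the number of high scores by a Poisson variable, with an error of order $(\log\log n)^2/\log n$. The argument given there, which is the only one we know of, draws on three outside results: negative association of the scores, a Stein--Chen bound from \citet{BHJ1992}, and Cram\'er's moderate deviation theorem \citep{P1975}. Its longest part is an asymptotic evaluation of the covariance of two exceedance indicators. \citet{M2024} takes a parallel route for the degrees of a random graph.

We prove the theorem without any of these four ingredients. Suppose that player $i$ withdraws and the matches of this player are annulled. The remaining scores are independent of $s_i(n)$, and the set of opponents above the threshold is unchanged unless one of them was within one point of it. This gives a Poisson bound that involves only the distribution of a \emph{single} score, at the threshold and one point on either side. Those three tail probabilities are then found from Taylor's formula and the usual bounds for the normal tail.

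The devices we combine are classical. Both steps replace summands one at a time, following \citet{L1922}. For replacement arguments in Poisson approximation, see \citet{LC1960} and \citet{BV2010}; for moderate deviations on the logarithmic scale, see \citet{EL2017}. Comparing a sum with a nearby sum that is independent of a given indicator is familiar from \citet{C1975}. The closest precedents for the withdrawal step concern random graphs. \citet{B1980} bounded the factorial moments of the number of high-degree vertices by ignoring a few edges and shifting the threshold accordingly, and couplings that alter the edges at one vertex are standard in the Stein--Chen method; see \citet[Chapter~5]{BHJ1992} and \citet[Section~4]{R2011}. Our contribution is the resulting short proof.

Section~\ref{sec:model} fixes the notation, and Section~\ref{sec:main} states the theorem. Section~\ref{sec:proofs} derives it from two propositions. Appendix~\ref{app:A} gives two facts about normal tails, and Appendices~\ref{app:B} and~\ref{app:C} prove the propositions.

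\section{Model and Additional Notation}
\label{sec:model}

\noindent{\bf Model.}
The variables $X_{ij}$, $1\le i<j\le n$, are independent, and $X_{ji}=1-X_{ij}$. They have a common distribution on $[0,1]$ that does not depend on $n$, is symmetric about $1/2$, and has variance $\sigma^2>0$.

\medskip

The symmetry expresses that the players are equally strong, and it makes the scores identically distributed. Model $M_{[0,1]}$ of \citet{M2026} is the case in which the outcomes take countably many values.

We write $s_i=s_i(n)$, normalize the scores by
$$
s_i^\star=\frac{s_i-(n-1)/2}{\sigma\sqrt{n-1}},
$$
and order them as $s^\star_{(1)}\le\dots\le s^\star_{(n)}$. For $n\ge3$ and $t\in\mathbb R$, put
\begin{equation}
\label{eq:xnt}
x_n(t)=\sqrt{2\log n}+\frac{t-\frac12\log(4\pi\log n)}{\sqrt{2\log n}},
\qquad
\varepsilon_n=\frac{(\log\log n)^2}{\log n}.
\end{equation}
Measured in points, the threshold $x_n(t)$ is $u_n=(n-1)/2+\sigma\sqrt{n-1}\,x_n(t)$. The number of players above it is
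$$
W_n(t)=\sum_{i=1}^n\mathbf 1\{s_i^\star>x_n(t)\}=\sum_{i=1}^n\mathbf 1\{s_i>u_n\}.
$$

For random variables $W$ and $Z$ with values in $\{0,1,2,\dots\}$,
$$
\dTV\bigl(\mathcal L(W),\mathcal L(Z)\bigr)
=\frac12\sum_{k\ge0}\bigl|\mP(W=k)-\mP(Z=k)\bigr|
=\sup_A\bigl|\mP(W\in A)-\mP(Z\in A)\bigr|.
$$
The standard normal distribution function and density are $\Phi$ and $\varphi$. All asymptotic notation refers to $n\to\infty$, and the implied bounds depend only on $t$ and $\sigma$.

\section{Main Results}
\label{sec:main}

\begin{thm}
\label{thm:TV}
In the model of Section~\ref{sec:model}, for each $t\in\mathbb R$ there is a finite constant $C(t)$, depending only on $t$ and $\sigma$, such that
$$
\dTV\bigl(\mathcal L(W_n(t)),\mathrm{Poisson}(e^{-t})\bigr)
\le C(t)\,\frac{(\log\log n)^2}{\log n}
\qquad\text{for all } n\ge3.
$$
\end{thm}

At most $j$ players are above the threshold exactly when $s^\star_{(n-j)}\le x_n(t)$. Taking $A=\{0,\dots,j\}$ in the definition of $\dTV$ therefore gives the laws of the top scores, as in \citet[Corollary~2]{M2026}.

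\begin{cor}
In the same model, for $t\in\mathbb R$, $n\ge3$ and $0\le j<n$,
$$
\left|\mP\bigl(s^\star_{(n-j)}\le x_n(t)\bigr)-e^{-e^{-t}}\sum_{k=0}^j\frac{e^{-tk}}{k!}\right|
\le C(t)\,\frac{(\log\log n)^2}{\log n}.
$$
\end{cor}

\section{Proofs}
\label{sec:proofs}

The first proposition concerns one player only. It is proved in Appendix~\ref{app:B}.

\begin{pro}
\label{pro:tail}
For fixed $t\in\mathbb R$ and $h\in\{-1,0,1\}$,
$$
n\,\mP(s_1>u_n+h)=e^{-t}\Bigl(1-\frac{\varepsilon_n}{16}+o(\varepsilon_n)\Bigr).
$$
\end{pro}

The second accounts for all the dependence between the players. It is proved in Appendix~\ref{app:C}.

\begin{pro}
\label{pro:poisson}
Let $n\ge2$, $u\in\mathbb R$ and $\lambda>0$. Put
$$
W=\sum_{i=1}^n\mathbf 1\{s_i>u\},\qquad p=\mP(s_1>u),\qquad \delta=\mP(u-1<s_1\le u+1).
$$
Then
\begin{equation}
\label{eq:bound}
\dTV\bigl(\mathcal L(W),\mathrm{Poisson}(\lambda)\bigr)
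\le |np-\lambda|+\frac{\lambda^2}{n}+4\,(np)(n\delta).
\end{equation}
\end{pro}

\begin{proof}[Proof of Theorem~\ref{thm:TV}]
Take $u=u_n$ and $\lambda=e^{-t}$ in Proposition~\ref{pro:poisson}. By Proposition~\ref{pro:tail},
$$
np=e^{-t}+O(\varepsilon_n),
\qquad
n\delta=n\,\mP(s_1>u_n-1)-n\,\mP(s_1>u_n+1)=o(\varepsilon_n).
$$
Hence the right side of \eqref{eq:bound} is $O(\varepsilon_n)$. Since $\dTV\le1$ and $\varepsilon_n>0$, enlarging the constant covers every $n\ge3$.
\end{proof}

\begin{rem}
The order $\varepsilon_n$ is exact. Indeed, with $u=u_n$ and $\lambda=np$, the right side of \eqref{eq:bound} is $o(\varepsilon_n)$, so
$$
\mP(W_n(t)=0)-e^{-e^{-t}}=e^{-np}-e^{-e^{-t}}+o(\varepsilon_n)\sim\frac{e^{-t}e^{-e^{-t}}}{16}\,\varepsilon_n .
$$
The same error is known for the maximum of independent normal variables \citep[Section~2.4]{LLR1983}.
\end{rem}

\begin{rem}
Only an upper bound on $\delta$ is needed, which is why it suffices to subtract two tail estimates. The covariance calculation in \citet{M2026} calls instead for the probability of such a short window with small relative error. We do not prove that covariance formula, or the intermediate bound $O(\log n/n)$ on the distance to $\mathrm{Poisson}(np)$ deduced from it there. Neither is part of the theorem.
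\end{rem}

\appendix
\section{Auxiliary Results}
\label{app:A}

The following bounds for the normal tail are the only result that we quote.

\begin{result}[{\citealp[Section~VII.1, Lemma~2]{F1968}}]
\label{res:mills}
For $z>0$,
$$
\Bigl(1-\frac1{z^2}\Bigr)\frac{\varphi(z)}{z}\le 1-\Phi(z)\le\frac{\varphi(z)}{z}.
$$
\end{result}

The next lemma takes the place of Cram\'er's theorem. Its proof is Lindeberg's proof of the central limit theorem, with one more Taylor term cancelled by symmetry.

\begin{lem}
\label{lem:normal}
There is a constant $C$, depending only on $\sigma$, such that for $n\ge2$, $y\in\mathbb R$ and $0<\eta\le1$,
$$
1-\Phi(y+\eta)-\frac{Ce^{-y}}{n\eta^4}
\le\mP(s_1^\star>y)\le
1-\Phi(y-\eta)+\frac{Ce^{-y}}{n\eta^4}.
$$
\end{lem}

\begin{proof}
Let $m=n-1$ and $Y_k=(X_{1,k+1}-1/2)/\sigma$, so that $s_1^\star=m^{-1/2}\sum_{k=1}^mY_k$. The $Y_k$ are independent and symmetric, have variance $1$, and satisfy $|Y_k|\le K$, where $K=1/(2\sigma)\ge1$. Let $G_1,\dots,G_m$ be independent standard normal variables, independent of the $Y_k$, and let $G=m^{-1/2}\sum_{k=1}^m G_k$.

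Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and let $M=\max|\psi^{(4)}|$. For $v\in\mathbb R$, put $F(x)=\psi((x-v)/\eta)$. Then
\begin{equation}
\label{eq:F}
\mathbf 1\{x>v+\eta\}\le F(x)\le\mathbf 1\{x>v\},
\qquad
|F^{(4)}(x)|\le M\eta^{-4}e^{x-v},
\end{equation}
where the last bound holds because $F^{(4)}(x)=0$ for $x\le v$. With $U_k=m^{-1/2}\bigl(\sum_{j<k}G_j+\sum_{j>k}Y_j\bigr)$, we have the telescoping sum
$$
\mE F(s_1^\star)-\mE F(G)
=\sum_{k=1}^m\mE\Bigl[F\Bigl(U_k+\frac{Y_k}{\sqrt m}\Bigr)-F\Bigl(U_k+\frac{G_k}{\sqrt m}\Bigr)\Bigr].
$$
Expand $F$ to third order at $U_k$. The variables $Y_k$ and $G_k$ are independent of $U_k$, and both have first three moments $0,1,0$. So the two Taylor polynomials have the same expectation. By \eqref{eq:F}, the remainder for $\xi\in\{Y_k,G_k\}$ has expected absolute value at most
$$
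\frac{Me^{-v}}{24\,m^2\eta^4}\;\mE e^{U_k}\;\mE\bigl[\xi^4e^{|\xi|}\bigr].
$$
The last factor is bounded in terms of $K$. Also $\mE e^{U_k}\le e^{K^2/2}$, because
$$
\mE e^{Y_j/\sqrt m}=\mE\cosh(Y_j/\sqrt m)\le e^{K^2/(2m)},
\qquad
\mE e^{G_j/\sqrt m}=e^{1/(2m)}\le e^{K^2/(2m)}.
$$
Summing over $k$ gives $|\mE F(s_1^\star)-\mE F(G)|\le C'e^{-v}/(m\eta^4)$, with $C'$ depending only on $\sigma$. By the first part of \eqref{eq:F}, the choice $v=y$ gives the lower bound of the lemma, and $v=y-\eta$ gives the upper bound.
\end{proof}

\section{Proof of Proposition~\ref{pro:tail}}
\label{app:B}

\begin{proof}
We have $\mP(s_1>u_n+h)=\mP(s_1^\star>y)$ with $y=x_n(t)+h/(\sigma\sqrt{n-1})$. Apply Lemma~\ref{lem:normal} with $\eta=(\log n)^{-2}$, and multiply by $n$. The error term becomes $C(\log n)^8e^{-y}$, which is $o(\varepsilon_n)$ because $y\sim\sqrt{2\log n}$. It remains to evaluate $n(1-\Phi(z))$ at $z=y\pm\eta=x_n(t)+O(\eta)$.

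Let $L=\sqrt{2\log n}$. By \eqref{eq:xnt},
$$
z=L+\frac cL,
\qquad\text{where}\quad
c=t-\log\bigl(\sqrt{2\pi}\,L\bigr)+O(\eta L)\sim-\tfrac12\log\log n .
$$
Thus $z^2/2=\log n+c+c^2/(2L^2)$, and Result~\ref{res:mills} gives
$$
n\bigl(1-\Phi(z)\bigr)
=e^{-t}\,\frac Lz\,\exp\Bigl(-\frac{c^2}{2L^2}+O(\eta L)+O(z^{-2})\Bigr).
$$
Here $c^2/(2L^2)\sim\varepsilon_n/16$. The quantities $L/z-1$, $\eta L$ and $z^{-2}$ are all $O(\log\log n/\log n)$, hence $o(\varepsilon_n)$. The proposition follows.
\end{proof}

\section{Proof of Proposition~\ref{pro:poisson}}
\label{app:C}

\begin{proof}
Let $I_i=\mathbf 1\{s_i>u\}$. Let $Z_1,\dots,Z_n$ be independent Poisson variables with mean $\lambda/n$, independent of the tournament. Their sum $Z$ is Poisson with mean $\lambda$. Let $f$ be the indicator function of a set of nonnegative integers, and put $g(k)=f(k+1)-f(k)$, so that $|g|\le1$. We must bound $|\mE f(W)-\mE f(Z)|$.

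\medskip
\noindent\emph{Replacing the indicators.}
With $V_i=\sum_{j<i}Z_j+\sum_{j>i}I_j$, we have the telescoping sum
\begin{equation}
\label{eq:tele}
\mE f(W)-\mE f(Z)=\sum_{i=1}^n\mE\bigl[f(V_i+I_i)-f(V_i+Z_i)\bigr].
\end{equation}
For integers $k,r\ge0$,
$$
|f(k+r)-f(k)-r\,g(k)|\le r(r-1).
$$
Indeed, the left side is zero for $r\le1$, and for $r\ge2$ it equals $\bigl|\sum_{l=1}^{r-1}(g(k+l)-g(k))\bigr|\le2(r-1)$. Apply this at $k=V_i$, with $r=I_i$ and with $r=Z_i$. Since $Z_i$ is independent of $V_i$, the $i$th term of \eqref{eq:tele} differs from $\mE[(I_i-\lambda/n)g(V_i)]$ by at most $\mE[Z_i(Z_i-1)]=\lambda^2/n^2$. Changing $\lambda/n$ to $p$ costs at most $|p-\lambda/n|$ more. Therefore
\begin{equation}
\label{eq:step}
|\mE f(W)-\mE f(Z)|\le|np-\lambda|+\frac{\lambda^2}{n}+\sum_{i=1}^n\bigl|\mE[(I_i-p)\,g(V_i)]\bigr|.
\end{equation}

\medskip
\noindent\emph{Withdrawing a player.}
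Fix $i$. For $j>i$, let $s_j'=s_j-X_{ji}$ be the score of player $j$ after player $i$ withdraws, and put
$$
V_i'=\sum_{j<i}Z_j+\sum_{j>i}\mathbf 1\{s_j'>u\},
\qquad
B_i=\bigcup_{j>i}\{u-1<s_j'\le u\}.
$$
Since $s_j'\le s_j\le s_j'+1$, we have $V_i=V_i'$ outside $B_i$. For the same reason, $u-1<s_j'\le u$ implies $u-1<s_j\le u+1$, so $\mP(B_i)\le n\delta$.

Neither $V_i'$ nor $B_i$ involves a match of player $i$, so both are independent of $I_i$. In particular, $\mE[(I_i-p)g(V_i')]=0$. As $\mE|I_i-p|=2p(1-p)\le2p$, it follows that
\begin{align*}
\bigl|\mE[(I_i-p)\,g(V_i)]\bigr|
&=\bigl|\mE\bigl[(I_i-p)\bigl(g(V_i)-g(V_i')\bigr)\bigr]\bigr|\\
&\le2\,\mE\bigl[|I_i-p|\,\mathbf 1_{B_i}\bigr]
=2\,\mE|I_i-p|\;\mP(B_i)
\le4p\,n\delta .
\end{align*}
Inserting this in \eqref{eq:step} and taking the supremum over $f$ proves \eqref{eq:bound}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barbour et~al.(1992)]{BHJ1992}
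Barbour, A.~D., Holst, L., Janson, S. (1992).
\emph{Poisson Approximation}. Clarendon Press, Oxford.

\bibitem[Bollob\'as(1980)]{B1980}
Bollob\'as, B. (1980).
The distribution of the maximum degree of a random graph.
\emph{Discrete Math.} {\bf 32}, 201--203.

\bibitem[Boutsikas and Vaggelatou(2010)]{BV2010}
Boutsikas, M.~V., Vaggelatou, E. (2010).
A new method for obtaining sharp compound Poisson approximation error estimates for sums of locally dependent random variables.
\emph{Bernoulli} {\bf 16}, 301--330. arXiv:1010.1625.

\bibitem[Chen(1975)]{C1975}
Chen, L.~H.~Y. (1975).
Poisson approximation for dependent trials.
\emph{Ann. Probab.} {\bf 3}, 534--545.

\bibitem[Eichelsbacher and L\"owe(2017)]{EL2017}
Eichelsbacher, P., L\"owe, M. (2017).
Lindeberg's method for moderate deviations and random summation.
arXiv:1705.03837.

\bibitem[Feller(1968)]{F1968}
Feller, W. (1968).
\emph{An Introduction to Probability Theory and Its Applications}, Vol.~I, 3rd ed. Wiley, New York.

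\bibitem[Huber(1963)]{H1963}
Huber, P.~J. (1963).
A remark on a paper of Trawinski and David entitled ``Selection of the best treatment in a paired-comparison experiment''.
\emph{Ann. Math. Statist.} {\bf 34}, 92--94.

\bibitem[Leadbetter et~al.(1983)]{LLR1983}
Leadbetter, M.~R., Lindgren, G., Rootz\'en, H. (1983).
\emph{Extremes and Related Properties of Random Sequences and Processes}. Springer, New York.

\bibitem[Le~Cam(1960)]{LC1960}
Le~Cam, L. (1960).
An approximation theorem for the Poisson binomial distribution.
\emph{Pacific J. Math.} {\bf 10}, 1181--1197.

\bibitem[Lindeberg(1922)]{L1922}
Lindeberg, J.~W. (1922).
Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung.
\emph{Math. Z.} {\bf 15}, 211--225.

\bibitem[Malinovsky(2022)]{M2022}
Malinovsky, Y. (2022).
On the distribution of winners' scores in a round-robin tournament.
\emph{Probab. Engrg. Inform. Sci.} {\bf 36}, 1098--1102, and the subsequent correction.

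\bibitem[Malinovsky(2024)]{M2024}
Malinovsky, Y. (2024).
A note on the distribution of the extreme degrees of a random graph via the Stein--Chen method.
Preprint version: arXiv:2204.05881.

\bibitem[Malinovsky(2026)]{M2026}
Malinovsky, Y. (2026).
Extreme score distributions in countable-outcome round-robin tournaments of equally strong players.
arXiv:2601.15950.

\bibitem[Malinovsky and Moon(2022)]{MM2022}
Malinovsky, Y., Moon, J.~W. (2022).
On negative dependence inequalities and maximal scores in round-robin tournaments.
\emph{Statist. Probab. Lett.} {\bf 185}, 109432.

\bibitem[Malinovsky and Rinott(2023)]{MR2023}
Malinovsky, Y., Rinott, Y. (2023).
On tournaments and negative dependence.
\emph{J. Appl. Probab.} {\bf 60}, 945--954.

\bibitem[Petrov(1975)]{P1975}
Petrov, V.~V. (1975).
\emph{Sums of Independent Random Variables}. Springer, Berlin.

\bibitem[Ross(2011)]{R2011}
Ross, N. (2011).
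Fundamentals of Stein's method.
\emph{Probab. Surv.} {\bf 8}, 210--293. arXiv:1109.1880.

\end{thebibliography}

\end{document}
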